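\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\CK}{{\omega_1^{\mathrm{CK}}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\att}{\rightarrowtail}
\newcommand{\demp}{\mathbf{0}}

\title{On the Turing Degrees of Grounded Extensions\\ of Computable Argumentation Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The grounded extension of an argumentation framework is the least fixed-point of its defense function, and is reached by a possibly transfinite iteration. For computable frameworks, Andrews and San Mauro showed that this set can be $\Pi^1_1$-complete and that the iteration can take $\CK$ steps. They asked which Turing degrees occur, and whether these are the degrees of the sets that they call $\Pi^1_1$ uniformly self-witnessing by paths. We show that the degrees which occur are exactly those of the least fixed-points of positive $\Sigma^0_3$ operators, and we answer the second question in the negative. We also find a sharp threshold. Every $\Sigma^0_3$ set has the degree of a grounded extension reached in three steps. For sets computable from $\demp'''$, on the other hand, deciding whether the degree occurs at all is $\Pi^1_1$-complete, and every infinite computable power of $\omega$ is the least number of steps needed to realize one of these degrees.
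\end{abstract}

\section{Introduction}

Formal argumentation studies how conclusions can be drawn from information that is in conflict. Its basic model is Dung's \emph{abstract argumentation framework} (AF) \cite{dung}, a directed graph whose vertices are arguments and whose edges are attacks. The most cautious of Dung's semantics selects the \emph{grounded extension}. One starts from the unattacked arguments and keeps adding every argument that is defended by those already accepted. The number of rounds needed is the \emph{grounding ordinal} of the AF.

Infinite AFs already appear in Dung's treatment of games and of logic programs, and their complexity has recently been studied with the tools of computability theory. If each argument has a computable finite list of attackers, the grounded extension is computably enumerable \cite{finitary,xuluo}. The general case was taken up by Andrews and San Mauro \cite{ASM}. They proved that grounded acceptance in computable AFs is $\Pi^1_1$-complete, that a single computable AF has a $\Pi^1_1$-complete grounded extension, and that the grounding ordinals of computable AFs are the ordinals $\leq\CK$.

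The completeness theorem identifies the largest complexity that a grounded extension can have. In this paper, we identify all the possible complexities. Call a Turing degree \emph{grounded} if it contains the grounded extension of a computable AF. Andrews and San Mauro found a necessary condition, namely containing a set which is \emph{$\Pi^1_1$ uniformly self-witnessing by paths} (Definition \ref{def:uswp}), and used it to produce a degree below $\demp^{(6)}$ which is not grounded. They closed by asking for a characterization of the grounded degrees, and in particular whether their condition is sufficient \cite[\S 6]{ASM}.

Our first result is a characterization in terms of inductive definitions (see Definition \ref{def:positive}).

\begin{theorem}\label{thm:char}
A Turing degree is grounded if and only if it contains the least fixed-point of a positive $\Sigma^0_3$ operator. In particular, every $\Sigma^0_3$ set and every $\Pi^0_2$ singleton has grounded degree.
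\end{theorem}

A defense function is a positive $\Pi^0_2$ operator, so the content of Theorem \ref{thm:char} is that one more existential quantifier can be absorbed without changing the degree. The theorem fails for $\Pi^0_3$ operators (Observation \ref{obs:Pi3}). Our second result shows that the proposed condition is not sufficient.

\begin{theorem}\label{thm:negative}
There is a noncomputable $\Pi^0_3$ singleton $B\leq_T\emptyset'''$ which is $\Pi^1_1$ uniformly self-witnessing by paths, and which computes no noncomputable grounded extension of a computable AF. In particular, the degree of $B$ is not grounded.
\end{theorem}

By Theorem \ref{thm:char}, neither $\emptyset'''$ can be lowered to $\emptyset''$ here, nor $\Pi^0_3$ to $\Pi^0_2$. At this first level where non-grounded degrees appear, recognizing the grounded ones is already as hard as grounded acceptance itself.

\begin{theorem}\label{thm:complete}
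The set of indices $e$ such that $\Phi_e^{\emptyset'''}$ is total and has grounded degree is $\Pi^1_1$-complete.
\end{theorem}

Thus no arithmetical, or even $\Sigma^1_1$, condition can take the place of the least fixed-point in Theorem \ref{thm:char}. The same threshold governs the length of the iteration. Define the \emph{grounding ordinal of a grounded degree} $\mathbf d$ to be the least grounding ordinal of a computable AF whose grounded extension has degree $\mathbf d$. The AFs used in \cite{ASM} to realize the computable ordinals have computable grounded extensions, so their long iterations reflect only the way in which the AF is presented. We show that a long iteration can be forced by the degree, even by an arithmetical one.

\begin{theorem}\label{thm:ordinals}
The degree of a $\Sigma^0_3$ set has grounding ordinal at most $3$. For every computable ordinal of the form $\alpha=\omega^\delta$ with $\delta\geq1$, there is a grounded degree $\mathbf d\leq\demp'''$ whose grounding ordinal is exactly $\alpha$. Hence the grounding ordinals of the grounded degrees below $\demp'''$ have supremum $\CK$.
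\end{theorem}

The link between inductive definitions, $\Pi^1_1$ sets and $\CK$ goes back to Spector \cite{spector}. Representation theorems in that tradition, such as the one of Blair, Marek and Schlipf for logic programs \cite{BMS}, obtain a given set as one part of a fixed-point and allow the auxiliary parts to be more complicated. Here the degree of the whole fixed-point has to be controlled. Hyperdegrees of fixed-points of positive formulas are studied by Gregoriades \cite{greg}, and arithmetical singletons with generic behavior were constructed by Harrington (see \cite{simpson}).

Theorems \ref{thm:negative}--\ref{thm:ordinals} all come from one construction, which assigns a sequence $X_L\leq_T\emptyset'''$ to each computable linear order $L$. It adapts three classical devices: conditions that fix finitely many columns, as in Kleene and Post \cite{KP}; descending tags that limit the number of changes, as in Ershov's hierarchy \cite{ershov} and Steel's forcing \cite{steel}; and the recovery of a construction from its outcome, as in Friedberg's jump inversion \cite{friedberg}.

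Section \ref{sec:background} fixes terminology. Section \ref{sec:operators} turns positive $\Sigma^0_3$ operators into AFs and proves Theorem \ref{thm:char}. Section \ref{sec:lower} builds $X_L$ and shows that a noncomputable grounded extension below $X_L$ yields an ordinal ranking of $L$. Section \ref{sec:upper} shows that the degree of $X_L$ always contains a $\Pi^0_3$ singleton, and is grounded when $L$ is well-ordered. Section \ref{sec:conclusions} deduces Theorems \ref{thm:negative}--\ref{thm:ordinals}. One routine proof is given in an appendix.

\section{Background}\label{sec:background}

We assume familiarity with ordinals, Turing degrees, and the arithmetical and analytical hierarchies, for which see \cite{rogers}.

\subsection{Argumentation theory background}

An AF $\F$ consists of a set $A_\F$ of arguments and a binary relation $\att$ on it, where $a\att b$ is read as ``$a$ attacks $b$''. It is \emph{computable} if $A_\F=\nat$ and $\att$ is computable. Any infinite computable set of finite objects can serve in place of $\nat$. The \emph{defense function} of $\F$ is given by
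\[
f_\F(S)=\{a : \text{for every $b\att a$ there is $c\in S$ with $c\att b$}\}.
\]

\begin{definition}
For a monotone operator $\Gamma$ on the subsets of a set, let $\Gamma^0=\emptyset$, let $\Gamma^{\gamma+1}=\Gamma(\Gamma^\gamma)$, and take unions at limit ordinals. We write $\Gamma^\infty$ for the eventual value of this increasing sequence. When $\Gamma=f_\F$, we write $\G_\gamma$ for $\Gamma^\gamma$ and $\G$ for $\Gamma^\infty$. The set $\G$ is the \emph{grounded extension} of $\F$, and the least $\theta$ with $\G_\theta=\G$ is the \emph{grounding ordinal} of $\F$.
\end{definition}

The set $\Gamma^\infty$ is the least fixed-point of $\Gamma$, and it is contained in every $W$ with $\Gamma(W)\subseteq W$. Each element of $\Gamma^\theta$ lies in $\Gamma^{\gamma+1}$ for some $\gamma<\theta$.

\subsection{Computability background}

Pairs, finite sets and strings are identified with their numerical codes, and ``least'' refers to these codes. We write $\sigma\preceq\tau$ if $\sigma$ is a prefix of the string or infinite sequence $\tau$. The sequence $(\Phi_e)_{e\in\nat}$ lists the Turing functionals. For a functional $\Theta$ and a string $\tau$, we regard $\Theta^\tau(a)$ as defined only if $a<|\tau|$ and the computation halts within $|\tau|$ steps using only the values of $\tau$. This is a decidable condition, and it persists when $\tau$ is extended. A set $Z\subseteq\nat$ is a \emph{$\Pi^0_n$ singleton} if $\{Z\}$ is a $\Pi^0_n$ class.

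\begin{definition}\label{def:positive}
An operator $\Gamma$ on the subsets of $\nat$ is \emph{positive $\Sigma^0_3$} if there is a computable relation $Q$ such that
\[
n\in\Gamma(W)\iff \exists k\,\forall l\,\exists u\,\exists D\ \bigl(Q(n,k,l,u,D)\wedge D\subseteq W\bigr),
\]
where $D$ ranges over finite sets.
\end{definition}

This is the normal form for $\Sigma^0_3$ formulas in which the variable $W$ occurs only positively. Such operators are monotone.

\begin{definition}[\cite{ASM}]\label{def:uswp}
A set $Z\subseteq\nat$ is \emph{$\Pi^1_1$ uniformly self-witnessing by paths} if there are uniformly computable trees $\T_i\subseteq\nat^{<\nat}$ and a Turing functional $\Psi$ with the following properties. For $i\in Z$, the tree $\T_i$ has no path. For $i\notin Z$, the sequence $\Psi(Z',i)$ is a path through $\T_i$.
\end{definition}

\begin{theorem}[Andrews and San Mauro \cite{ASM}]\label{thm:ASM}
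The relation ``$a$ is in the grounded extension of the computable AF with index $e$'' is $\Pi^1_1$. Every computable AF has grounding ordinal at most $\CK$, the least noncomputable ordinal, and its grounded extension is $\Pi^1_1$ uniformly self-witnessing by paths.
\end{theorem}

\begin{theorem}[Kleene; see {\cite[Chapter 16]{rogers}}]\label{thm:kleene}
For every $\Pi^1_1$ set $P\subseteq\nat$ there are uniformly computable linear orders $L^{(i)}$ with domain $\nat$ such that $i\in P$ if and only if $L^{(i)}$ is well-ordered.
\end{theorem}

We also use the natural sum $\#$ of ordinals. It is strictly increasing in each argument, and the ordinals below $\omega^\delta$ are closed under it.

\section{AFs for positive $\Sigma^0_3$ operators}\label{sec:operators}

We begin with an AF that simulates a given operator. A direct translation would use an argument $a_{n,k}$ saying that $k$ is a reason to put $n$ into the fixed-point. The grounded extension would then reveal which $k$ work, and this may be more than the fixed-point can compute. We erase that information by letting any one successful $a_{n,k'}$ defend all the $a_{n,k}$.

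\begin{example}\label{ex:FGamma}
Let $\Gamma$ and $Q$ be as in Definition \ref{def:positive}. The computable AF $\F_\Gamma$ has arguments $a_{n,k}$ and $c_{u,D}$, called \emph{claims}, and arguments $b_n$ and $q_{n,k,l}$, called \emph{objections}. Here $n,k,l,u\in\nat$ and $D\subseteq\nat$ is finite. The attacks are exactly the following:
\begin{itemize}
\item $a_{n,k}\att b_n$, and $b_n\att c_{u,D}$ whenever $n\in D$;
\item $q_{n,k,l}\att a_{n,k}$, and $c_{u,D}\att q_{n,k,l}$ whenever $Q(n,k,l,u,D)$;
\item $a_{n,k'}\att q_{n,k,l}$ for all $k,k',l$;
\item every objection attacks itself.
\end{itemize}
\end{example}

Below, $2\gamma$ is the ordinal product, so $2(\lambda+j)=\lambda+2j$ for $\lambda$ a limit and $j$ finite.

\begin{theorem}\label{thm:simulation}
The grounded extension of $\F_\Gamma$ is
\[
\G=\{a_{n,k} : n\in\Gamma^\infty,\ k\in\nat\}\cup\{c_{u,D} : D\subseteq\Gamma^\infty,\ u\in\nat\},
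\]
so $\G\equiv_T\Gamma^\infty$. If $\Gamma^\infty=\Gamma^\theta$, then $\G=\G_{2\theta+1}$, and if in addition $\theta$ is a limit ordinal, then $\G=\G_\theta$.
\end{theorem}

\begin{proof}
Write $f$ for the defense function. Let $S$ be any set of claims, and put $W(S)=\{n : \exists k\ a_{n,k}\in S\}$. The set $S$ defends no objection. Indeed, to defend an objection against itself, some $s\in S$ would have to attack it. Then $S$ would also have to attack $s$, and claims attack only objections. For claims, the definition of the attacks gives
\begin{align}
c_{u,D}\in f(S)&\iff D\subseteq W(S),\label{eq:c}\\
a_{n,k}\in f(S)&\iff n\in W(S)\ \text{ or }\ \forall l\,\exists u\,\exists D\ \bigl(Q(n,k,l,u,D)\wedge c_{u,D}\in S\bigr).\label{eq:a}
\end{align}

Let $S^*$ be the set on the right-hand side of the statement, so that $W(S^*)=\Gamma^\infty$. If $c_{u,D}\in f(S^*)$, then $D\subseteq\Gamma^\infty$. If $a_{n,k}\in f(S^*)$, then $n\in\Gamma^\infty\cup\Gamma(\Gamma^\infty)=\Gamma^\infty$. Hence $f(S^*)\subseteq S^*$ and $\G\subseteq S^*$. In particular, every $\G_\gamma$ is a set of claims.

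Next we show by induction that $\Gamma^\gamma\subseteq W(\G_{2\gamma})$. The zero and limit cases are immediate. If the inclusion holds for $\gamma$, then \eqref{eq:c} puts every $c_{u,D}$ with $D\subseteq\Gamma^\gamma$ into $\G_{2\gamma+1}$. By \eqref{eq:a}, each $n\in\Gamma^{\gamma+1}$ then has some $a_{n,k}\in\G_{2\gamma+2}$, as required.

By \eqref{eq:c} and the first alternative in \eqref{eq:a}, it follows that $\G_{2\gamma+1}$ contains all $a_{n,k}$ with $n\in\Gamma^\gamma$ and all $c_{u,D}$ with $D\subseteq\Gamma^\gamma$. Taking $\gamma=\theta$ gives $S^*\subseteq\G_{2\theta+1}$. If $\theta$ is a limit, each element of $S^*$ is obtained in this way from some $\gamma<\theta$, and then $2\gamma+1<\theta$.
\end{proof}

\begin{corollary}\label{cor:Sigma3}
The degree of a $\Sigma^0_3$ set is grounded and has grounding ordinal at most $3$.
\end{corollary}

\begin{proof}
If $Z$ is $\Sigma^0_3$, the operator with constant value $Z$ is positive $\Sigma^0_3$, and $\Gamma^\infty=\Gamma^1=Z$.
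\end{proof}

\begin{corollary}\label{cor:Pi2}
The degree of a $\Pi^0_2$ singleton is grounded.
\end{corollary}

\begin{proof}
Let $Z$ be the only element of $2^\nat$ satisfying $\forall u\,\exists v\ Q(Z{\restriction}v,u)$, where $Q$ is computable. Say that a binary string \emph{meets} $u$ if $Q(\rho,u)$ holds for one of its prefixes $\rho$. Put $\tau\in\Gamma(W)$ if there is $u$ such that every proper extension of $\tau$ which meets $u$ lies in $W$. This is a positive $\Sigma^0_3$ operator on sets of binary strings.

Let $N$ be the set of binary strings that are not prefixes of $Z$. Every long enough prefix of $Z$ meets a given $u$, so $\Gamma(N)\subseteq N$ and $\Gamma^\infty\subseteq N$. Conversely, a string outside $\Gamma^\infty=\Gamma(\Gamma^\infty)$ has, for each $u$, a proper extension outside $\Gamma^\infty$ which meets $u$. Applying this successively to $u=0,1,\dots$ extends the string to a solution of the formula, which must be $Z$. Thus $\Gamma^\infty=N\equiv_T Z$, and Theorem \ref{thm:simulation} applies.
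\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
The defense function of a computable AF is positive $\Sigma^0_3$: let $Q(n,k,l,u,D)$ say that if $l\att n$, then some element of $D$ attacks $l$. The converse direction is Theorem \ref{thm:simulation}, and the last sentence is given by the two corollaries.
\end{proof}

\section{Lower bounds on the grounding ordinal of a degree}\label{sec:lower}

Throughout Sections \ref{sec:lower} and \ref{sec:upper}, fix a computable linear order $L=(\nat,<_L)$. We want a sequence $X_L$ that computes no noncomputable grounded extension unless $L$ is well-ordered. The construction is to be computable from $\emptyset'''$, so it can consult neither the grounded extensions nor the well-foundedness of $L$. Instead, it tries to make each set computed from $X_L$ defend an argument outside itself, which no fixed-point does. We will see that the failure of all such attempts yields a ranking of $L$.

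\subsection{Forcing with registers and tags}

Let $L_j=\{x : x\leq_L i\text{ for some }i\leq j\}$. These sets are initial segments of $L$, each has a greatest element and contains $0$, and they increase with union $L$. We read each number as a pair $\langle j,x\rangle$, and call $j$ its \emph{register} and $x$ its \emph{tag}.

\begin{definition}
A string or infinite sequence of numbers is \emph{legal} if, for each $j$, the tags of its entries with register $j$ lie in $L_j$ and are strictly $<_L$-decreasing. We write $\sigma\preceq_n\tau$ if $\tau$ is legal, $\sigma\preceq\tau$, and all entries of $\tau$ beyond $\sigma$ have register at least $n$.

A \emph{condition} is a pair $(\sigma,n)$ with $\sigma$ a legal string and $n\in\nat$. We write $(\tau,m)\leq(\sigma,n)$ if $m\geq n$ and $\sigma\preceq_n\tau$. An infinite sequence $X$ \emph{obeys} $(\sigma,n)$ if $\sigma\preceq_n X$.
\end{definition}

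The relation $\leq$ is computable and transitive. Given any condition $(\sigma,n)$, we have $\sigma\preceq_n\sigma^\smallfrown\langle j,0\rangle$ for all sufficiently large $j$.

\begin{definition}\label{def:witness}
Let $\att$ be a c.e.\ relation on $\nat$, and let $\Theta$ be a Turing functional with values in $\{0,1\}$.
\begin{itemize}
\item A condition $(\rho,m)$ \emph{forces divergence} if there is $c$ such that $\Theta^{\rho'}(c)$ is undefined for all strings $\rho'\succeq_m\rho$.
\item A string $\rho$ \emph{defeats} $b$ if $\Theta^\rho(c)=1$ for some $c\att b$.
\item A string $\tau\succeq_n\sigma$ is a \emph{witness over} $(\sigma,n)$ if its last entry has register $n$ and there is an $a$ with $\Theta^\tau(a)=0$ for which the following holds: for every $b\att a$ and every $(\rho,m)\leq(\tau,n+1)$, some string $\rho'\succeq_m\rho$ defeats $b$.
\item A \emph{splitting over} $(\sigma,n)$ is a triple $(a,\tau_0,\tau_1)$ with $\sigma\preceq_n\tau_i$ and $\Theta^{\tau_i}(a)=i$ for $i=0,1$.
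\end{itemize}
\end{definition}

Forcing divergence is a $\Sigma^0_2$ property. Being a witness is $\Pi^0_2$, since the quantifier on $a$ is bounded by $|\tau|$. Being a splitting is decidable. These bounds are uniform in all the data.

Fix an effective list of triples $(\att_s,\Theta_s,V_s)$, each consisting of a c.e.\ relation, a $\{0,1\}$-valued functional and a c.e.\ set of strings, in which every such triple appears infinitely often. We build conditions $p_0\geq p_0'\geq p_1\geq p_1'\geq\cdots$, where $p_s=(\sigma_s,n_s)$ and all registers occurring in $\sigma_s$ are less than $n_s$. Let $\sigma_0$ be the empty string and $n_0=0$.

At stage $s$, we apply Definition \ref{def:witness} to $\att_s$ and $\Theta_s$, and define $p_s'$ by the first case that applies.
\begin{itemize}
\item \emph{Case 1: Some condition $\leq p_s$ forces divergence.} Let $p_s'$ be the least such condition.
\item \emph{Case 2: There is a witness over $p_s$.} Let $p_s'=(\tau,n_s+1)$, where $\tau$ is the least witness.
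\item \emph{Case 3: Otherwise.} If there is a splitting over $(\sigma_s,n_s+1)$, take the least one, $(a,\tau_0,\tau_1)$, and let $p_s'=(\tau_1,n_s+1)$. If there is none, let $p_s'=(\sigma_s,n_s+1)$.
\end{itemize}
Write $p_s'=(\rho,m)$. Let $\sigma_{s+1}$ be the least $\rho'\in V_s$ with $\rho\preceq_m\rho'$ if there is one, and let $\sigma_{s+1}=\rho$ otherwise. Let $n_{s+1}$ be the least number greater than $m$ and than every register occurring in $\sigma_{s+1}$. Note that $n_{s+1}>n_s$. Finally, put $X=X_L=\bigcup_s\sigma_s$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Let $V$ be a c.e.\ set of strings and $s\in\nat$. If every $(\rho,m)\leq p_s'$ has some $\rho'\in V$ with $\rho\preceq_m\rho'$, then $X$ has a prefix in $V$.
\item[(ii)] $X$ is infinite and noncomputable. It obeys every $p_s$ and $p_s'$, and each register occurs in it only finitely often.
\item[(iii)] $X\leq_T\emptyset'''$, uniformly in an index for $L$.
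\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $t\geq s$ with $V_t=V$. Then $\sigma_{t+1}\in V$.

For (ii), apply (i) to the set of strings longer than a given $k$, and to the set of strings that are not prefixes of a given computable sequence. The hypothesis of (i) holds in both cases because we may append entries $\langle j,0\rangle$ with $j$ large. The other assertions hold because the conditions decrease and $n_s\to\infty$.

For (iii), the existence of a witness is a $\Sigma^0_3$ question. Every other question or search in the construction is computable from $\emptyset''$.
\end{proof}

\subsection{Rank analysis for grounded extensions below $X_L$}

In \cite[\S 4.1]{ASM}, an argument is shown to lie outside $\G$ by exhibiting a set which can answer every attack indefinitely. The sets $A_x$ in the next proof are a graded variant of that idea, in which each answer costs one step down in $L$.

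\begin{theorem}\label{thm:lower}
Let $\F$ be a computable AF with grounding ordinal $\theta$. If its grounded extension $\G$ is noncomputable and $\G\leq_T X_L$, then $L$ is well-ordered, with order type at most $\theta$.
\end{theorem}

\begin{proof}
Let $\att$ be the attack relation of $\F$, and let $\Theta$ be a $\{0,1\}$-valued functional such that $\Theta^X$ is the characteristic function of $\G$. Consider any stage $s$ with $(\att_s,\Theta_s)=(\att,\Theta)$, and write $p_s=(\sigma,n)$.

Case 1 does not apply at this stage, since $\Theta^X$ is total and $X$ obeys $p_s'$. Suppose that Case 2 applies, with $\tau$ and $a$ as in Definition \ref{def:witness}. For each $b\att a$, the set of strings that defeat $b$ is c.e., so by Lemma \ref{lem:basic}(i) it contains a prefix of $X$. Thus every attacker of $a$ is attacked by an element of $\G$, and $a\in f_\F(\G)=\G$. This contradicts $\Theta^\tau(a)=0$.

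So Case 3 applies, and $X$ obeys $(\sigma,n+1)$. If there were no splitting over $(\sigma,n+1)$, we could decide whether $a\in\G$ by searching for any $\tau\succeq_{n+1}\sigma$ with $\Theta^\tau(a)$ defined. Hence the construction chose a splitting $(a^*,\tau_0,\tau_1)$. Since $\tau_1\preceq X$, we have $a^*\in\G$.

For $x\in L_n$, let $A_x$ be the set of $a$ such that $\Theta^\tau(a)=0$ for some string $\tau\succeq_n\sigma$ in which all entries with register $n$ have tags $>_L x$. The string $\tau_0$ has no entry with register $n$, so $a^*\in A_x\cap\G$ for every $x\in L_n$.

\medskip
\noindent\emph{Claim. If $x\in L_n$, $y<_L x$ and $a\in A_x$, then there is $b\att a$ all of whose attackers lie in $A_y$.}
\medskip

Let $\tau$ show that $a\in A_x$, and put $\tau'=\tau^\smallfrown\langle n,x\rangle$. This string is legal, $\sigma\preceq_n\tau'$, and $\Theta^{\tau'}(a)=0$. As we are in Case 3, $\tau'$ is not a witness. So there are $b\att a$ and $(\rho,m)\leq(\tau',n+1)$ such that no $\rho'\succeq_m\rho$ defeats $b$. Let $c\att b$. We have $(\rho,m)\leq p_s$ and Case 1 fails, so $\Theta^{\rho'}(c)$ is defined for some $\rho'\succeq_m\rho$. Its value is $0$, because $\rho'$ does not defeat $b$. Finally, $\tau'\preceq_{n+1}\rho'$, so the entries of $\rho'$ with register $n$ are those of $\tau'$, and their tags are $\geq_L x>_L y$. Thus $c\in A_y$, which proves the claim.

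\medskip
For $x\in L_n$, let $h(x)$ be the least $\gamma$ with $A_x\cap\G_{\gamma+1}\neq\emptyset$. Since $a^*\in A_x\cap\G_\theta$, the ordinal $h(x)$ exists and is less than $\theta$. Suppose that $y<_L x$. Take $a\in A_x\cap\G_{h(x)+1}$, and take $b$ as in the claim. As $\G_{h(x)}$ defends $a$, some $c\in\G_{h(x)}$ attacks $b$. Then $c\in A_y$, and $c\in\G_{\gamma+1}$ for some $\gamma<h(x)$. Therefore $h(y)<h(x)$.

We have shown that $L_{n_s}$ is well-ordered with order type at most $\theta$. This holds for infinitely many $s$, and $L$ is the union of the corresponding initial segments $L_{n_s}$. So it holds for $L$ as well.
\end{proof}

\section{Upper bounds from definability}\label{sec:upper}

Only one decision in the construction goes beyond $\emptyset''$, namely the choice between Cases 2 and 3. The register $n_s$ records this choice: in Case 2 its last entry marks the end of the witness, and in Case 3 it is never used. We use this record to give two definitions of $X_L$, an implicit one and an inductive one.

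\begin{notation}
Let $Y$ be a string, or an infinite sequence in which each register occurs finitely often. We write $Y[m]$ for the shortest prefix of $Y$ that includes all entries of $Y$ with register less than $m$. We put
\[
C=\{(m,X_L[m]) : m\in\nat\}\qquad\text{and}\qquad B_L=\{\tau\in\nat^{<\nat} : \tau\not\preceq X_L\}.
\]
\end{notation}

Clearly $B_L\equiv_T X_L$, and the lengths of the strings $X_L[m]$ are unbounded.

\begin{lemma}\label{lem:C}
The set $C$ is $\Pi^0_3$.
\end{lemma}

\begin{proof}
Given $(m,\rho)$, we imitate the construction with oracle $\emptyset''$ until we reach a condition $(\sigma_t,n_t)$ with $n_t\geq m$. The only change occurs at a stage $s$ where Case 1 fails. There we consult $\rho$, as follows.
\begin{itemize}
\item If $\rho$ has an entry with register $n_s$, let $\tau$ be the prefix of $\rho$ which ends with the last such entry. Check whether $\tau$ is the least witness over the current condition. If so, follow Case 2. If not, halt and reject.
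\item If $\rho$ has no such entry, follow Case 3, and record the \emph{assumption} that there is no witness over the current condition.
\end{itemize}
On reaching $n_t\geq m$, accept if $\sigma_t[m]=\rho$ and reject otherwise. The procedure halts after at most $m$ stages. We claim that $(m,\rho)\in C$ if and only if the procedure accepts and all its assumptions are true. Being a witness is decidable from $\emptyset''$, so this is a $\Pi^0_1(\emptyset'')$ condition, that is, a $\Pi^0_3$ condition.

If the procedure accepts and its assumptions are true, then by induction it follows the actual construction. Since $X$ obeys $(\sigma_t,n_t)$ and $n_t\geq m$, we get $\rho=\sigma_t[m]=X[m]$.

Conversely, let $\rho=X[m]$. Suppose that the procedure has followed the actual construction up to a stage $s$ with $n_s<m$. In Case 1, it continues to do so. In Case 2, with least witness $\tau$, the sequence $X$ obeys $(\tau,n_s+1)$. So the last entry of $X$ with register $n_s$ is the last entry of $\tau$. This entry belongs to $X[m]$, and the procedure recovers $\tau$. In Case 3, the register $n_s$ does not occur in $\sigma_s$, and $X$ obeys $(\sigma_s,n_s+1)$. So this register does not occur in $\rho$, and the procedure follows Case 3 on a true assumption. At the end $\sigma_t[m]=X[m]=\rho$, and the procedure accepts.
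\end{proof}

\begin{lemma}\label{lem:singleton}
The set $B_L$ is a $\Pi^0_3$ singleton.
\end{lemma}

\begin{proof}
Consider the following requirements on a set $Z$ of strings.
\begin{enumerate}
\item[(a)] The complement of $Z$ is the set of prefixes of an infinite sequence $Y$.
\item[(b)] Each register occurs finitely often in $Y$.
\item[(c)] For all $m$ and $\rho$, if $\rho=Y[m]$, then $(m,\rho)\in C$.
\end{enumerate}
Requirement (a) is $\Pi^0_2$: the complement is closed under prefixes, is linearly ordered by $\preceq$, and has members of every length. Requirement (b) is $\Pi^0_3$: for each $j$ there is $k$ such that no string outside $Z$ has an entry with register $j$ beyond position $k$. Given these, $\rho=Y[m]$ says that $\rho\notin Z$ and that $\tau[m]=\rho$ for all $\tau\succeq\rho$ outside $Z$. This is $\Pi^0_1$ in $Z$, so (c) is $\Pi^0_3$ by Lemma \ref{lem:C}.

The set $B_L$ meets all three requirements. If $Z$ meets them, then $Y[m]=X[m]$ for all $m$, so $Y=X$ and $Z=B_L$.
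\end{proof}

If a prefix $\tau$ of $X$ satisfies $(m,\tau[m])\notin C$, then $X$ must use a register below $m$ again after $\tau$. A sequence that has left $X$ faces this demand forever, for a suitable fixed $m$. When $L$ is well-ordered, it can meet the demand only finitely often.

\begin{theorem}\label{thm:upper}
If $L$ is well-ordered, then the degree of $X_L$ is grounded. If moreover $L$ has order type $\alpha=\omega^\delta$ with $\delta\geq1$, then this degree has grounding ordinal at most $\alpha$.
\end{theorem}

\begin{proof}
For a set $W$ of strings, put $\tau\in\Gamma(W)$ if $\tau$ is not legal, or if there is $m$ such that
\[
(m,\tau[m])\notin C\qquad\text{and}\qquad \forall\tau'\succeq\tau\ \bigl(\tau'[m]\neq\tau[m]\rightarrow\tau'\in W\bigr).
\]
For $\tau'\succeq\tau$, the inequality $\tau'[m]\neq\tau[m]$ says that $\tau'$ has an entry beyond $\tau$ with register less than $m$.

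The operator $\Gamma$ is positive $\Sigma^0_3$. To see this, use Lemma \ref{lem:C} to write $(m,\rho)\notin C$ as $\exists k\,\forall l\,\exists u\ Q_0(m,\rho,k,l,u)$ with $Q_0$ computable. Then let $Q(\tau,\langle m,k\rangle,\langle l,\tau'\rangle,u,D)$ hold if $\tau$ is not legal, or if both $Q_0(m,\tau[m],k,l,u)$ and $(\tau'\succeq\tau\wedge\tau'[m]\neq\tau[m])\rightarrow\tau'\in D$ hold.

We show that $\Gamma^\infty=B_L$. Let $\tau\preceq X$, so that $\tau$ is legal. If $(m,\tau[m])\notin C$, then a long enough prefix $\tau'$ of $X$ extends $\tau$ and has $\tau'[m]=X[m]\neq\tau[m]$. As $\tau'\notin B_L$, we conclude that $\tau\notin\Gamma(B_L)$. Hence $\Gamma(B_L)\subseteq B_L$ and $\Gamma^\infty\subseteq B_L$.

For the other inclusion, the strings that are not legal lie in $\Gamma^1$, so let $\tau\in B_L$ be legal. Fix $m$ such that $X[m]$ is at least as long as $\tau$. Then $X[m]$ and $\tau$ are incomparable, so $(m,\rho[m])\notin C$ for every $\rho\succeq\tau$. For legal $\rho\succeq\tau$ and $j<m$, let $\nu_j(\rho)$ be the order type of the set of $x\in L_j$ for which $\rho^\smallfrown\langle j,x\rangle$ is legal. Put
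\[
\nu(\rho)=\nu_0(\rho)\mathbin{\#}\cdots\mathbin{\#}\nu_{m-1}(\rho).
\]
Legally appending an entry with register $j$ strictly lowers $\nu_j$ if $j<m$, and leaves the other summands unchanged. So $\nu(\rho')<\nu(\rho)$ whenever $\rho'\succeq\rho$ is legal and $\rho'[m]\neq\rho[m]$.

It follows by induction on $\nu(\rho)$ that $\rho\in\Gamma^{\nu(\rho)+2}$. Indeed, each $\rho'\succeq\rho$ with $\rho'[m]\neq\rho[m]$ lies in $\Gamma^1$ if it is not legal, and in $\Gamma^{\nu(\rho')+2}$ if it is. Both sets are contained in $\Gamma^{\nu(\rho)+1}$. In particular $\tau\in\Gamma^{\nu(\tau)+2}$. Thus $\Gamma^\infty=B_L$, and the degree of $X_L$ is grounded by Theorem \ref{thm:simulation}.

Now let $L$ have order type $\alpha=\omega^\delta$ with $\delta\geq1$. Each $L_j$ has a greatest element, so its order type is less than $\alpha$. Hence $\nu(\tau)+2<\alpha$ in the argument above, and $B_L=\Gamma^\alpha$. Since $\alpha$ is a limit, Theorem \ref{thm:simulation} shows that $\F_\Gamma$ has grounding ordinal at most $\alpha$.
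\end{proof}

\section{The grounded degrees below $\demp'''$}\label{sec:conclusions}

To compare our results with the condition of Andrews and San Mauro, we restate that condition in terms of definability. The proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:uswp}
A set is $\Pi^1_1$ uniformly self-witnessing by paths if and only if it is the least member, under inclusion, of a $\Pi^0_3$ class of subsets of $\nat$.
\end{lemma}

By Theorem \ref{thm:char}, the grounded degrees arise in the same way from the special $\Pi^0_3$ classes $\{W : \Gamma(W)\subseteq W\}$ with $\Gamma$ positive $\Sigma^0_3$. The question of \cite{ASM} therefore asks whether this special form is a real restriction on degrees. The next corollary collects what we need to see that it is.

\begin{corollary}\label{cor:summary}
For every computable linear order $L$ on $\nat$, the set $B_L$ is a noncomputable $\Pi^0_3$ singleton, is $\Pi^1_1$ uniformly self-witnessing by paths, and is computable from $\emptyset'''$ uniformly in $L$. Its degree is grounded if and only if $L$ is well-ordered.
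\end{corollary}

\begin{proof}
The first sentence follows from Lemmas \ref{lem:basic}, \ref{lem:singleton} and \ref{lem:uswp}. Since $B_L$ is noncomputable, the second follows from Theorems \ref{thm:lower} and \ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:negative}]
Let $L$ be the reverse of the usual order on $\nat$, and let $B=B_L$. Apply Corollary \ref{cor:summary} and Theorem \ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
An index $e$ is in the set if and only if $Y=\Phi_e^{\emptyset'''}$ is total and there are numbers $i,j,k$ such that:
\begin{itemize}
\item $i$ is an index for a computable AF $\F$;
\item $\Phi_j^Y$ is the characteristic function of a set $Z$, and $\Phi_k^Z=Y$;
\item $f_\F(Z)\subseteq Z$;
\item $Z$ is contained in the grounded extension of $\F$.
\end{itemize}
The last clause is $\Pi^1_1$ by Theorem \ref{thm:ASM}, and everything else is arithmetical. So the set is $\Pi^1_1$.

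Given a $\Pi^1_1$ set $P$, take the orders $L^{(i)}$ of Theorem \ref{thm:kleene}. By Corollary \ref{cor:summary}, there is a computable function $g$ such that $\Phi_{g(i)}^{\emptyset'''}$ is the characteristic function of $B_{L^{(i)}}$, and this has grounded degree exactly when $i\in P$.
\end{proof}

The same reduction shows that the condition of \cite{ASM} cannot be made sufficient by adding a $\Sigma^1_1$ clause that holds of all sets of grounded degree.

\begin{corollary}
There is no $\Sigma^1_1$ class $\mathcal S$ such that a $\Pi^0_3$ singleton computable from $\emptyset'''$ lies in $\mathcal S$ exactly when its degree is grounded.
\end{corollary}

\begin{proof}
The sets $B_{L^{(i)}}$ are uniformly arithmetical, so $P=\{i : B_{L^{(i)}}\in\mathcal S\}$ would be $\Sigma^1_1$ for every $\Pi^1_1$ set $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ordinals}]
The first assertion is Corollary \ref{cor:Sigma3}. For the second, let $L$ be a computable order on $\nat$ of type $\alpha$, and let $\mathbf d$ be the degree of $X_L$. Then $\demp<\mathbf d\leq\demp'''$. Its grounding ordinal is at most $\alpha$ by Theorem \ref{thm:upper} and at least $\alpha$ by Theorem \ref{thm:lower}. For the last assertion, the computable powers of $\omega$ are cofinal in $\CK$, and $\CK$ is an upper bound by Theorem \ref{thm:ASM}.
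\end{proof}

\begin{observation}\label{obs:Pi3}
There is an operator, defined by a $\Pi^0_3$ formula in which the set variable occurs only positively, whose least fixed-point does not have grounded degree.
\end{observation}

\begin{proof}
The set $B$ of Theorem \ref{thm:negative} is $\Sigma^0_4$, say $n\in B\iff\exists k\ H(n,k)$ with $H$ a $\Pi^0_3$ relation. The operator
\[
W\mapsto\{\langle n,k\rangle : H(n,k)\vee\exists k'\ \langle n,k'\rangle\in W\}
\]
has the required form, and its least fixed-point is $B\times\nat\equiv_T B$.
\end{proof}

Our upper and lower bounds on grounding ordinals meet at the infinite powers of $\omega$, because the ordinals below such a power are closed under natural sums. We do not know which other infinite ordinals are grounding ordinals of degrees below $\demp'''$. Does $\omega+1$ occur, or $\omega\cdot2$?

\appendix
\section{Additional details for Section \ref{sec:conclusions}}\label{app}

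\begin{proof}[Proof of Lemma \ref{lem:uswp}]
Suppose that the trees $\T_i$ and the functional $\Psi$ are as in Definition \ref{def:uswp} for $Z$. Let $\mathcal P$ be the class of all $Y\subseteq\nat$ such that, for every $i\notin Y$, the sequence $\Psi(Y',i)$ is total and is a path through $\T_i$. This condition is $\Pi^0_2$ in $Y'$, uniformly in $Y$, so $\mathcal P$ is a $\Pi^0_3$ class. It contains $Z$. If $Y\in\mathcal P$ and $i\in Z$, then $\T_i$ has no path, so $i\in Y$. Thus $Z$ is the least member of $\mathcal P$.

Conversely, let $Z$ be the least member of
\[
\mathcal P=\{Y : \forall u\,\exists v\,\forall w\ Q(Y{\restriction}w,u,v)\},
\]
where $Q$ is computable. Let $\T_i$ consist of the strings that code, entry by entry, a pair $(y,g)\in2^k\times\nat^k$ such that $y(i)=0$ if $i<k$, and $Q(y{\restriction}w,u,g(u))$ holds for all $u<k$ and $w\leq k$. These trees are uniformly computable. The paths through $\T_i$ are the pairs $(Y,g)$ with $i\notin Y$ and $\forall u\,\forall w\ Q(Y{\restriction}w,u,g(u))$. So $\T_i$ has a path if and only if some member of $\mathcal P$ omits $i$, that is, if and only if $i\notin Z$.

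Let $g(u)$ be the least $v$ with $\forall w\ Q(Z{\restriction}w,u,v)$. The pair $(Z,g)$ is computable from $Z'$, and it is a path through $\T_i$ for every $i\notin Z$. A functional that ignores $i$ and computes this pair from $Z'$ serves as $\Psi$.
\end{proof}

\end{document}
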